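\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{One Heavy Row and Divergence of High Moments\\
of Truncated Wigner Matrices with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat A^{(n)}$ be an $n\times n$ Wigner matrix built from random
variables of variance $v^2$ truncated at the level $2n^{1/6+\epsilon}$,
$\epsilon>0$. Suppose that their density is symmetric and, at infinity, lies
between constant multiples of $|x|^{-13}/\ln|x|$ and $|x|^{-13}$.
O.~Khorunzhiy proved by an enumeration of even walks that the sequence
$(4v^2)^{-s_n}\E\Tr(\hat A^{(n)})^{2s_n}$ is unbounded for
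$s_n=\lfloor\vartheta n^{2/3}\rfloor$, $\vartheta>0$. We prove this theorem
in a few lines, with no enumeration, by looking at one row of the matrix. The
proof gives the lower bound $(cn^{2\epsilon}/\ln n)^{s_n}$ for these moments
for all large $n$. For real symmetric matrices, this bound is optimal up to
the value of $c$.
\end{abstract}

\noindent{\it Running title:} One Heavy Row and Divergence of Moments

\section{Truncated Wigner matrices and their moments}

Let $\{a_{ij},\ 1\le i\le j\}$ be independent real random variables with a
common symmetric law, and put $a_{ji}=a_{ij}$ and $v^2=\E|a_{12}|^2<\infty$.
Given a level $U_n>0$, the truncated Wigner matrix and its moments are
\begin{equation}\label{def}
\hat A^{(n)}=\Big(\frac{a_{ij}}{\sqrt n}\,
\mathbf 1_{\{|a_{ij}|<U_n\}}\Big)_{i,j=1}^n,
\qquad
\hat M^{(n)}_{2s}=\E\Tr\big(\hat A^{(n)}\big)^{2s}.
\end{equation}
In the Hermitian version of the ensemble, $a_{ji}=\overline{a_{ij}}$, the
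diagonal is real, and the real and imaginary parts of each off-diagonal
element are independent, equally distributed and truncated separately. In both
cases we write $\xi=\re a_{12}$.

Moments of order $n^{2/3}$ describe the edge of the spectrum. Sinai and
Soshnikov \cite{SS,So} developed a method for estimating high moments as
weighted sums over even closed walks. Extending it, Khorunzhiy \cite{K1}
showed that $(4v^2)^{-s_n}\hat M^{(n)}_{2s_n}$,
$s_n=\lfloor\vartheta n^{2/3}\rfloor$, stays bounded when the elements have a
finite moment of some order greater than $12$ and $U_n=n^{1/6-\delta}$ with a
suitable $\delta>0$.

In \cite{K2} he obtained a result in the opposite direction. It concerns the
case when $\xi$ has the density
\begin{equation}\label{density}
f(x)=C_\varphi\,|x|^{-13}\varphi(x)\,\mathbf 1_{\{|x|>1\}},
\qquad
\frac1{\ln x}\le\varphi(x)\le1\quad\text{for }x>x_0\ge1.
\end{equation}
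Here $\varphi$ is even, positive, bounded and decreasing in $|x|$, and
$C_\varphi$ normalizes $f$. We give a new proof of that result
\cite[Theorem~1]{K2}, in the following stronger form.

\begin{theorem}\label{main}
Consider the real symmetric or the Hermitian ensemble, and let $\xi$ have the
density \eqref{density}. Fix $\epsilon>0$ and $\vartheta>0$, and put
$U_n=2n^{1/6+\epsilon}$, $s_n=\lfloor\vartheta n^{2/3}\rfloor$. There is
$c=c(\epsilon,\vartheta)>0$ such that, for all sufficiently large $n$,
\begin{equation}\label{rate}
\hat M^{(n)}_{2s_n}\ge\Big(\frac{c\,n^{2\epsilon}}{\ln n}\Big)^{s_n}.
\end{equation}
In particular,
\begin{equation}\label{div}
\lim_{n\to\infty}\frac1{(4v^2)^{s_n}}\,\hat M^{(n)}_{2s_n}=+\infty.
\end{equation}
\end{theorem}

The statement in \cite{K2} is \eqref{div} with $\limsup$ in place of $\lim$.
The proof given there, the only earlier one known to us, builds a family of
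walks from Catalan trees of bounded degree, inserts two kinds of
self-intersections, and estimates the number and the weights of the resulting
trajectories. These walks end by moving back and forth along the $D$ edges of
a star. This produces a high power of $DU_n^2/(4n)$, which is identified in
\cite[Section~3]{K2} as the source of the divergence.

We take the star and this factor from \cite{K2}. Our contribution is to
observe that the rest of the construction can be dropped: the trace of an even
power is non-negative, so it is enough to estimate it on one event. The two
devices we use are standard. The norm of a matrix is at least the Euclidean
norm of any row; see Seginer \cite{Se} and \cite[Section~1.1]{LHY} for the
role of this bound in random matrix theory. Forcing a vertex to have a large
weighted degree is a known way to create a large deviation of the top
eigenvalue of a sparse matrix; see Augeri and Basak \cite{AB}. The proof of
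Theorem~\ref{main} uses no result of any of these papers and is contained
entirely in Section~2.

\section{Proof of Theorem 1}

We force about $s_n/\ln n$ elements of the first row to be of order $U_n$.
Each of them costs a power of $n$ in probability, so the total cost is only
exponential in $s_n$, while the resulting trace is superexponential. Below,
$n$ is sufficiently large and
\[
s=s_n,\qquad u=U_n/2,\qquad p=\Prob\{u\le|\xi|<2u\},\qquad
D=\lceil s/\ln n\rceil,
\]
so that $s/\ln n\le D\le 2s/\ln n<n$.

\subsection{Construction of a heavy row}

If $H$ is a real symmetric or Hermitian matrix with eigenvalues $\lambda_k$,
then $\sum_j|H_{1j}|^2=(H^2)_{11}\le\max_k\lambda_k^2$. Therefore
\begin{equation}\label{row}
\Tr H^{2s}=\sum_k\lambda_k^{2s}\ge\Big(\sum_j|H_{1j}|^2\Big)^s.
\end{equation}
By independence, the event
\[
\{\,u\le|\re a_{1j}|<2u\ \text{ for }j=2,\dots,D+1\,\}
\]
has probability $p^D$. On this event the $D$ real parts survive the
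truncation, so $\sum_j|\hat A^{(n)}_{1j}|^2\ge Du^2/n$. Taking the expectation
of \eqref{row} with $H=\hat A^{(n)}$, we obtain
\begin{equation}\label{event}
\hat M^{(n)}_{2s}\ge p^D\Big(\frac{Du^2}{n}\Big)^s.
\end{equation}

\subsection{Lower bound for $\hat M^{(n)}_{2s}$}

By \eqref{density},
\[
p\ge 2u\cdot\frac{C_\varphi}{(2u)^{13}\ln(2u)}\ge u^{-13}=n^{-K},
\qquad K=13\,(1/6+\epsilon).
\]
Hence $p^D\ge n^{-2Ks/\ln n}=e^{-2Ks}$, and \eqref{event} gives
\begin{equation}\label{final}
\hat M^{(n)}_{2s}\ge\Big(e^{-2K}\,\frac{s\,u^2}{n\ln n}\Big)^s.
\end{equation}
Since $su^2/n\ge\vartheta n^{2\epsilon}/2$, this is \eqref{rate} with
$c=\vartheta e^{-2K}/2$. Relation \eqref{div} follows because
$n^{2\epsilon}/\ln n\to\infty$. \qed

\section{Concluding remarks}

In terms of walks, the quantity that we have bounded from below is
$\E\big(\sum_{j=2}^{D+1}|\hat A^{(n)}_{1j}|^2\big)^s$. It is the total weight
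of the trajectories $(1,j_1,1,j_2,\dots,1,j_s,1)$ with $2\le j_k\le D+1$. Thus
the proof also exhibits a divergent sub-sum over even walks, namely over those
that never leave one fixed star.

\medskip

The density \eqref{density} was used only to get $p\ge n^{-K}$, and the value
of $K$ did not matter. Along a subsequence, such a bound holds for every law
that has an infinite moment of some order. This gives an extension to other
laws and other asymptotic regimes, of the kind suggested in
\cite[Sections~2.2 and~3]{K2}.

\begin{proposition}\label{general}
In either ensemble, replace \eqref{density} by the assumption that
$\E|\xi|^q=\infty$ for some finite $q>2$. Let $0<\eta<1$,
$\gamma>(1-\eta)/2$ and $\vartheta>0$, and put $U_n=2n^\gamma$,
$s_n=\lfloor\vartheta n^\eta\rfloor$. Then
\[
\limsup_{n\to\infty}\big(\hat M^{(n)}_{2s_n}\big)^{1/s_n}=+\infty.
\]
\end{proposition}

\begin{proof}
Put $p_n=\Prob\{n^\gamma\le|\xi|<2n^\gamma\}$. Since
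$(n+1)^\gamma\le2n^\gamma$ for large $n$, the intervals $[n^\gamma,2n^\gamma)$
cover a half-line. Therefore $\E|\xi|^q=\infty$ implies
$\sum_n n^{\gamma q}p_n=\infty$, and so $p_n\ge n^{-K}$ for infinitely many
$n$, where $K=\gamma q+2$. For large such $n$, the derivation of \eqref{final}
applies unchanged with $u=n^\gamma$. Finally,
$su^2/n\ge\vartheta n^{\eta+2\gamma-1}/2$, and the exponent is positive.
\end{proof}

One may ask how much is lost by keeping only one row. For real symmetric
matrices, the loss affects only the constant in \eqref{rate}.

\begin{proposition}\label{upper}
In the real symmetric case of Theorem~\ref{main}, there is a constant $C$
independent of $n$ such that
$\hat M^{(n)}_{2s_n}\le(Cn^{2\epsilon}/\ln n)^{s_n}$ for all sufficiently
large $n$.
\end{proposition}

\begin{proof}
Write $s=s_n$ and consider the norm $\|X\|_{(s)}=(\E\Tr X^{2s})^{1/(2s)}$ on
random symmetric matrices. We use the following inequality of Lata{\l}a, van
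Handel and Youssef \cite[Theorem~1.5]{LHY}. If $X$ is real symmetric and its
elements $X_{ij}$, $i\le j$, are independent, centered and bounded, then for
every integer $s\ge1$
\[
\|X\|_{(s)}\le
2\Big(\sum_i\Big(\sum_j\E X_{ij}^2\Big)^s\Big)^{1/(2s)}
+C_0\sqrt s\,\Big(\sum_{i,j}\|X_{ij}\|_\infty^{2s}\Big)^{1/(2s)},
\]
where $C_0$ is a universal constant.

Write $\hat A^{(n)}=X+Y$, where $X$ is the matrix \eqref{def} with $n^{1/6}$
in place of $U_n$. Its elements are centered by symmetry, so
\[
\|X\|_{(s)}\le2v\,n^{1/(2s)}+C_0\sqrt s\;n^{1/s-1/3}=O(1).
\]
Let $N$ be the number of pairs $i\le j\le n$ with $|a_{ij}|\ge n^{1/6}$. Then
\[
\Tr Y^{2s}\le(\Tr Y^2)^s\le(2NU_n^2/n)^s.
\]
By \eqref{density}, $\Prob\{|\xi|\ge n^{1/6}\}\le C_\varphi n^{-2}$ for large
$n$. Thus $N$ is binomial with mean at most $C_\varphi$, and
$\E s^N\le e^{(s-1)\E N}\le e^{C_\varphi s}$. The inequality $x\le e^x$ with
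$x=(N\ln s)/s$ gives $N^s\le(s/\ln s)^s s^N$. Consequently,
\[
\|Y\|_{(s)}^2\le\frac{2U_n^2}{n}\cdot\frac{e^{C_\varphi}s}{\ln s}
=O\Big(\frac{n^{2\epsilon}}{\ln n}\Big).
\]
The triangle inequality for $\|\cdot\|_{(s)}$ completes the proof.
\end{proof}

It was conjectured in \cite{K2} that a finite twelfth moment is necessary both
for a universal upper bound on the high moments and for edge universality. The
second part was answered in the negative by Lee and Yin
\cite[Theorem~1.2]{LY}: the Tracy--Widom law holds if and only if
$x^4\,\Prob\{|a_{12}|\ge x\}\to0$ as $x\to\infty$, and the laws
\eqref{density} satisfy this condition. We do not decide the first part.
However, Proposition~\ref{general} with $\eta=2/3$ shows that unboundedness at
the level $U_n=2n^{1/6+\epsilon}$ does not single out the twelfth moment,
since an infinite moment of any higher order has the same effect.

\end{document}
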